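# When can strict stationarity be tested? A criterion for Markov autoregressions, and its failure in a second-order threshold model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when strict stationarity can be tested consistently from one trajectory. Consider Markov autoregressions with a σ-compact parameter space and positive transition densities that satisfy two local regularity conditions. A consistent test exists if and only if the non-stationary parameter values form a countable union of closed sets. Whenever one exists, the diagnostic of Trapani (2021), computed on the state vector and suitably rescaled, eventually decides correctly with probability one.

We then show that the condition fails in the two-regime threshold autoregression of order two with any even delay, and of order three or more with any delay. This holds for all intercepts and thresholds, and for every error law with a continuous positive density and a moment of some positive order. In these models, any test with pointwise asymptotic level $\alpha$ under stationarity has, at some fixed non-stationary parameter values, power whose lower limit is at most $\alpha$. With Gaussian errors and order one, a consistent test exists for every delay. Order two with an odd delay is left open.

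**Keywords:** Strict Stationarity, Consistent Tests, Occupation Times, Threshold Autoregression, Mode Locking.

**AMS subject classification:** Primary 62M10; secondary 62F03, 60J05.

## 1. Introduction

This paper asks in which time series models one can decide, from a single long trajectory, whether a strictly stationary solution exists. The starting point is Trapani (2021), who studies the random coefficient autoregression (RCAR)
$$X_t=(\varphi+b_t)X_{t-1}+e_t. \tag{1.1}$$
His procedure rests on a diagnostic which, apart from a normalisation of scale, is
$$D_T=\frac1T\sum_{t=1}^T\frac{1}{1+|Z_t|^2}, \tag{1.2}$$
with $Z_t=X_t$. Under his assumptions, the diagnostic has a positive limit in the stationary case and vanishes polynomially fast otherwise. One slowly increasing sequence $\psi(T)$ therefore separates the two cases for all parameter values at once.

Since (1.2) makes no reference to (1.1), it is natural to ask how far the idea reaches. An obvious candidate is the threshold autoregression (TAR) of order $p$ and delay $d$,
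$$X_t=c_{s_t}+\sum_{j=1}^p\phi_{s_t,j}X_{t-j}+e_t,\qquad s_t=\begin{cases}+&\text{if }X_{t-d}>r,\\ -&\text{if }X_{t-d}\le r.\end{cases} \tag{1.3}$$
The case $p=d=2$ is the form of the classical model for the Canadian lynx data (Tong, 1990).

Existing tests use special knowledge of the model. Francq and Zakoïan (2012) and Guo, Li and Li (2019) estimate a Lyapunov exponent whose sign determines stationarity. Bandi and Corradi (2014) and Trapani (2021) use the rate at which occupation times grow under non-stationarity. The familiar negative results, such as Bahadur and Savage (1956), Faust (1996) and Müller (2008), concern infinite-dimensional classes of distributions. For independent observations, Cover (1973) and Dembo and Peres (1994) relate the existence of consistent tests to the topology of the hypotheses; see also Ermakov (2017). We borrow this point of view.

As for (1.3), ergodicity is well understood at order one (Chan, Petruccelli, Tong and Woolford, 1985; Chen and Tsay, 1991). At higher orders there are sufficient conditions and results for subclasses (Kunitomo, 2000; Boucher and Cline, 2007; Duffy, Mavroeidis and Wycherley, 2026). Noise is known to affect stability (Cline and Pu, 2001). Stability is also algorithmically undecidable for some related systems (Blondel et al., 2001; Gamarnik, 2002). Those results concern computation with known coefficients, whereas the tests considered here are arbitrary measurable functions of the data.

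We make three contributions.

Firstly, we characterise the Markov autoregressions in which stationarity can be tested, under a regularity condition on the transition densities (Assumption 1). The same theorem shows that (1.2) is universal: if any test works, then a rule based on $D_T$ works.

Secondly, and this is the main result, no consistent test exists in (1.3) when $p=2$ and $d$ is even, or when $p\ge3$. The errors may have any continuous positive density with a fractional moment. The conclusion holds even if the errors are standard normal and the delay, threshold and intercepts are known. It concerns fixed parameter values, so it involves neither local alternatives nor uniform control of size. We know of no published result of this kind for a finite-dimensional Gaussian time series model. It also shows that, in these cases, the stationarity region cannot be described by finitely many inequalities between continuous functions.

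Thirdly, with Gaussian errors a consistent test does exist at order one, whatever the delay. Two is therefore the smallest order at which testing breaks down.

The proof of the main result builds a compact set of coefficients in which stationary and transient models are both dense. In each of these models, the recursion without noise has a periodic orbit which neither grows nor decays, and which touches the threshold. The noise occasionally shifts the phase of this orbit, but can do so in one direction only. Each shift multiplies the amplitude by a fixed factor, and the side from which the orbit touches the threshold determines whether that factor is below or above one. The arrangement of the periodic orbits is the mode locking known from Nagumo and Sato (1972) and Keener (1980).

Section 2 states the main results, and Section 3 discusses their consequences. Section 4 concludes. Lemmas and proofs are in Sections 5 and 6.

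NOTATION. We write $|\cdot|$ for the Euclidean norm and $\mathbf 1(\cdot)$ for an indicator. A set is $F_\sigma$ if it is a countable union of closed sets, and $G_\delta$ if its complement is $F_\sigma$. The positive constants $C$ and $c$ may differ between occurrences.

## 2. Testing for strict stationarity

### 2.1. Classification and hypothesis testing framework

Let $Z_t=(X_t,\dots,X_{t-m+1})'$. Under $P_{\theta,z}$, where $\theta\in\Theta$, we have $Z_0=z$, and $X_t$ has conditional density $q_\theta(Z_{t-1},\cdot)$ given the past. Let $\mathcal S$ be the set of $\theta$ for which the Markov chain $Z_t$ has an invariant probability measure, so that the model has a non-anticipative strictly stationary solution. Let $\mathcal N=\Theta\setminus\mathcal S$.

Fix an initial value, and write $E_\theta$ for the corresponding expectation. A *test* is a sequence of measurable functions $\Phi_T(X_1,\dots,X_T)\in[0,1]$, giving the probability of deciding for $\mathcal N$. Randomised tests are thus included. A test is *separating* if there are $\alpha<\alpha'$ such that
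$$\limsup_{T\to\infty}E_\theta\Phi_T\le\alpha\quad\text{for all }\theta\in\mathcal S,\qquad \liminf_{T\to\infty}E_\theta\Phi_T\ge\alpha'\quad\text{for all }\theta\in\mathcal N. \tag{2.1}$$
It is *consistent* if (2.1) holds with $\alpha=0$ and $\alpha'=1$. Whichever hypothesis is taken as the null, a test with pointwise asymptotic level below one and power tending to one is separating.

### 2.2. Assumptions

**Assumption 1.**

(i) $\Theta$ is a metric space and a countable union of compact sets.

(ii) $q_\theta(z,x)$ is measurable in $(z,x)$ and strictly positive.

(iii) For all $\theta$ and $R$, the set $\{q_\theta(z,\cdot):|z|\le R\}$ is relatively compact in $L^1(\mathbb R)$.

(iv) For all $\theta$ and $R$, $\sup_{|z|\le R}\|q_{\theta'}(z,\cdot)-q_\theta(z,\cdot)\|_{L^1}\to0$ as $\theta'\to\theta$.

Parts (ii)–(iv) hold for $X_t=\mu_\theta(Z_{t-1})+\sigma_\theta(Z_{t-1})e_t$ if $e_t$ has a positive density and if $\mu_\theta$ and $\ln\sigma_\theta$ are locally bounded in $z$ and continuous in $\theta$, locally uniformly in $z$. Continuity in $z$ is not needed.

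For the threshold model we take $m=\max(p,d)$ and impose the following.

**Assumption 2.** The errors $e_t$ in (1.3) are i.i.d. with a continuous, strictly positive density, and $E|e_1|^\nu<\infty$ for some $\nu\in(0,1]$.

This covers Gaussian errors and errors with infinite mean. For fixed $d$, $r$ and error law, it implies Assumption 1, with the slopes as parameters, or the slopes and intercepts.

### 2.3. Deciding between the two hypotheses

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

*(a) A separating test exists.*

*(b) $\mathcal N$ is an $F_\sigma$ set.*

*(c) There is a deterministic sequence $\psi(T)\to\infty$ such that, almost surely and from every initial value,*
$$\psi(T)D_T\to\infty\quad\text{for all }\theta\in\mathcal S,\qquad \psi(T)D_T\to0\quad\text{for all }\theta\in\mathcal N.$$

*(d) There is no non-empty compact $K\subset\Theta$ in which $\mathcal S\cap K$ and $\mathcal N\cap K$ are both dense.*

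Under (c), the rule that chooses stationarity when $\psi(T)D_T>1$ makes finitely many errors almost surely. In particular, a consistent test exists whenever a separating one does. The sequence $\psi$ depends on the family of models but not on $\theta$. The theorem gives no rate for it.

### 2.4. Threshold autoregressions

Let $\theta=(\phi_{+,1},\dots,\phi_{+,p},\phi_{-,1},\dots,\phi_{-,p})\in\mathbb R^{2p}$.

**Theorem 2.** *Let $p\ge3$ and $d\ge1$, or let $p=2$ and $d$ be even. There is a non-empty compact set $K\subset\mathbb R^{2p}$ with two countable dense subsets $K_S$ and $K_N$, all depending only on $(p,d)$, such that the following holds for all $c_+,c_-,r$ and every error law satisfying Assumption 2.*

*(i) If $\theta\in K_S$, then $\theta\in\mathcal S$. If, in addition, the errors are Gaussian, then $Z_t$ is geometrically ergodic.*

*(ii) If $\theta\in K_N$, then $|Z_t|\to\infty$ almost surely from every initial value, and $\theta\in\mathcal N$.*

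Condition (d) therefore fails, and no separating test exists. The next result describes how any given test goes wrong.

**Theorem 3.** *Assume the conditions of Theorem 2, with $c_\pm$, $r$ and the error law fixed and known.*

*(i) Suppose that a test satisfies $\limsup_TE_\theta\Phi_T\le\alpha$ for all $\theta\in K_S$. Then there is a dense $G_\delta$ subset of $K$, contained in $\mathcal N$, on which*
$$\liminf_{T\to\infty}E_\theta\Phi_T\le\alpha .$$

*(ii) For every sequence $\psi(T)\to\infty$, there is a dense $G_\delta$ subset of $K$, contained in $\mathcal N$, on which $\limsup_T\psi(T)D_T=\infty$ almost surely.*

Take $\alpha=0$ and Gaussian errors, and let non-stationarity be the null. If a test has power tending to one against every geometrically ergodic alternative, then at some fixed null values its rejection probability has upper limit one. Part (ii) says that the polynomial decay found by Trapani (2021) has no counterpart here, at any rate however slow.

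At order one the situation is different.

**Theorem 4.** *Let $p=1$ and $d\ge1$, and let the errors be i.i.d. $N(0,\sigma_e^2)$. There is a sequence $\psi$, depending only on $d$, for which statement (c) of Theorem 1 holds for all slopes, all intercepts, all thresholds and all $\sigma_e>0$.*

**Corollary 1.** *In the Gaussian model (1.3) of order $p$, with unknown coefficients and unknown delay in $\{1,\dots,p\}$, a consistent test of strict stationarity exists if and only if $p=1$.*

## 3. Discussion and extensions

### 3.1. Conditions for stationarity

Condition (b) holds whenever $\mathcal S$ is obtained from finitely many open sets by unions, intersections and complements. For instance, in (1.1) with independent Gaussian $b_t$ and $e_t$, we have $\mathcal S=\{E\ln|\varphi+b_0|<0\}$ (Aue, Horváth and Steinebach, 2006). This set is open, because the expectation is upper semicontinuous in the parameters. No description of this kind is available for (1.3).

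**Corollary 2.** *Under the conditions of Theorem 2, $\mathcal S$ is not a $G_\delta$ set. Hence it is not a finite Boolean combination of sets $\{f_i<0\}$ with the $f_i$ continuous, or merely upper semicontinuous, functions of the slopes.*

### 3.2. Testing outside a null set

The set on which a test fails can always be made negligible in measure.

**Corollary 3.** *Under Assumption 1, let $\mu$ be a σ-finite Borel measure on $\Theta$. There is a sequence $\psi$ for which the limits in Theorem 1(c) hold for every $\theta\in\mathcal S$ and for $\mu$-almost every $\theta\in\mathcal N$.*

Null sets cannot simply be dismissed in this problem, since the unit root hypothesis is one. By Theorem 3, in the threshold models of Theorem 2 the exceptional set cannot be made empty.

### 3.3. An illustration of the mechanism

In our construction the two regimes share all their autoregressive roots but one. Filtering out the common roots leaves an equation of the form (1.1), whose coefficient takes two values and is selected by the past.

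The following example is for illustration only; the proofs use longer periods. Take $p=d=2$ and $r=0$, and consider the noise-free recursion
$$x_t=(\tfrac12-\rho_{s_t})x_{t-1}+\tfrac12\rho_{s_t}x_{t-2},$$
where $\rho_+\approx1.459$ solves $4\rho^3+14\rho^2-7\rho=32$, and $\rho_-=\rho_+^{-2}$. If zero is assigned to the upper regime, there is an orbit of period six, approximately
$$0,\quad1.459,\quad-1.399,\quad2.405,\quad-0.256,\quad2 .$$
Every positive multiple of it is also an orbit. However large the multiple, an error of order one can push the zero into the lower regime. The path then returns to the same pattern two periods late, with its amplitude multiplied by $1/\rho_+\approx0.685$. Repeated delays of this kind bring large values down.

For slightly different coefficients, the orbit touches the threshold from below. The noise then advances the pattern, and the amplitude grows.

## 4. Conclusions

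For Markov autoregressions satisfying Assumption 1, the possibility of testing strict stationarity is a topological property of the stationarity region. Whenever a test exists, a rescaled occupation statistic provides one. The property holds for Gaussian two-regime threshold models of order one. It fails at order two with an even delay, and at every higher order with any delay.

We have not settled order two with an odd delay. Under the usual convention $d\le p$, this leaves the single case $p=2$, $d=1$. Nor do our arguments cover smooth transition models.

## 5. Technical lemmas

The first two lemmas are for general models satisfying Assumption 1.

**Lemma 1.** *For all $\theta$, $T$ and $R$, the law of $(X_1,\dots,X_T)$ under $P_{\theta',z}$ converges in total variation to its law under $P_{\theta,z}$ as $\theta'\to\theta$, uniformly over $|z|\le R$.*

*Proof.* Relatively compact sets of densities are tight. So, given $\epsilon>0$, there is an $R'$ such that $P_{\theta,z}(\max_{t\le T}|Z_t|>R')\le\epsilon$ for $|z|\le R$. Couple the two chains maximally at each step. They differ by time $T$ with probability at most
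$$\epsilon+T\sup_{|z|\le R'}\|q_{\theta'}(z,\cdot)-q_\theta(z,\cdot)\|_{L^1}.\qquad\square$$

Define
$$G_{T,R}(\theta)=\sup_zE_{\theta,z}\sum_{t=0}^{T-1}\mathbf 1(|Z_t|\le R),\qquad G_R(\theta)=\inf_T\frac{G_{T,R}(\theta)}T .$$

**Lemma 2.**

*(i) $G_{T,R}$ is continuous in $\theta$ and subadditive in $T$. Hence $G_{T,R}/T\to G_R$.*

*(ii) If $\theta\in\mathcal S$, the invariant law $\pi$ is equivalent to Lebesgue measure. For bounded measurable $f$, $T^{-1}\sum_{t\le T}f(Z_t)\to\int f\,d\pi$ almost surely, from every initial value.*

*(iii) If $G_R(\theta)>0$ for some $R$, then $\theta\in\mathcal S$. Moreover $\mathcal S=\{G_1>0\}$, and this set is $F_\sigma$.*

*(iv) Suppose that the mean return time to a non-empty set $\mathcal A$ is bounded over starting points in $\mathcal A$, and that $\inf_{z\in\mathcal A}P_{\theta,z}(|Z_m|\le R)>0$ for some $R$. Then $\theta\in\mathcal S$.*

*Proof.* (i) By the strong Markov property, the supremum may be restricted to $|z|\le R$, so Lemma 1 gives continuity. The Markov property gives subadditivity.

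(ii) Let $\Pi$ be the transition kernel. Each $\Pi^m(z,\cdot)$ has a positive density. Hence $\pi$ is equivalent to Lebesgue measure and the stationary chain is ergodic. The ergodic theorem gives the limit for almost every initial value, and conditioning on $Z_m$ gives it for all.

(iii) We use uniform countable additivity, as in Tweedie (2001). Choose $z_T$ such that $\mu_T=T^{-1}\sum_{t<T}\Pi^t(z_T,\cdot)$ gives mass at least $G_R/2$ to the ball of radius $R$. Let $\mu$ be the setwise limit of $\mu_T$ along a free ultrafilter. It is a finitely additive probability with $\mu\Pi=\mu$. By Yosida and Hewitt (1952), there is a largest countably additive measure $\mu_c\le\mu$.

The densities in Assumption 1(iii) are tight and uniformly integrable. So for each $\epsilon>0$ there are $C$ and $R'$ such that, for every Borel set $\mathcal B$,
$$\sup_{|z|\le R}\Pi^m(z,\mathcal B)\le\epsilon+C\,\mathrm{Leb}\big(\mathcal B\cap\{|z|\le R'\}\big).$$
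It follows that $\int_{|z|\le R}\Pi^m(z,\cdot)\,\mu(dz)$ is countably additive. It is non-zero and bounded by $\mu$, so $\mu_c\ne0$. Also, $\mu_c\Pi$ is countably additive and bounded by $\mu$, so $\mu_c\Pi\le\mu_c$. The two have equal mass, so $\mu_c$ is invariant and $\theta\in\mathcal S$.

Together with (ii), this gives $\mathcal S=\bigcup_n\{G_1\ge1/n\}$. These sets are closed by (i).

(iv) Start in $\mathcal A$, and let the integer $C$ bound the mean return time. With probability at least $1/2$, there are $k$ returns by time $2Ck$. Thus $G_{2Ck+m+1,R}\ge ck$ for all $k$, and (iii) applies. $\square$

### 5.1. Construction of the coefficients

From here until the end of Section 5, $(p,d)$ is as in Theorem 2. Set $h=\lceil d/2\rceil$ and $\zeta=1/2$. Let
$$\beta=0,\quad\bar\rho=2\qquad(d\text{ even});\qquad\qquad\beta=\frac{5^{-d}}{2d},\quad\bar\rho=\frac{\zeta+\beta}{1+\zeta\beta}\qquad(d\text{ odd}).$$
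We use the two-parameter family of slopes defined by
$$1-\sum_{j=1}^p\phi_{\pm,j}x^j=(1+\rho_\pm x)(1-\zeta x)(1-\beta x),$$
and identify $\theta$ with $(\rho_+,\rho_-)$. Put $w_t=X_t-(\zeta+\beta)X_{t-1}+\zeta\beta X_{t-2}$. This is a linear function of $Z_t$, with $|w_t|\le2|Z_t|$. Then
$$w_t=-\rho_{s_t}w_{t-1}+c_{s_t}+e_t, \tag{5.1}$$
$$X_t=\sum_{j=0}^{t-1}\chi_jw_{t-j}+O(\zeta^t|Z_0|),\qquad \chi_j=\sum_{i=0}^j\zeta^{j-i}\beta^i\le2\zeta^j. \tag{5.2}$$
For $j\ge2$, we have $\chi_{j+1}/\chi_j=\zeta+\beta^{j+1}/\chi_j\le\zeta+4\beta^3$.

Let $g_0=\rho_+\rho_-$, $g_1=\rho_+^2$ and $\chi_{-1}=0$. Define
$$\kappa_j=\rho_+\chi_{2j-1}-\chi_{2j}\quad(d\text{ even}),\qquad\kappa_j=\chi_{2j+1}/\rho_+-\chi_{2j}\quad(d\text{ odd}).$$
Evaluating $\sum_j\chi_jx^j=(1-\zeta x)^{-1}(1-\beta x)^{-1}$ at $x=\pm1$ gives
$$\frac{\sum_j\chi_{2j+1}}{\sum_j\chi_{2j}}=\frac{\zeta+\beta}{1+\zeta\beta}.$$
So $\sum_{j\ge0}\kappa_j$, as a function of $\rho_+$, has a simple zero at $\bar\rho$ and no other zero.

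We work in a small compact neighbourhood of $(\bar\rho,1/\bar\rho)$ in $\mathbb C^2$. On it, for some $\lambda<1$,
$$\zeta^2\le\lambda\min(|g_0|,|g_1|), \tag{5.3}$$
and at its real points
$$\begin{aligned}&\tfrac32<\rho_+<\tfrac52,&&|\zeta/\rho_--1|<\tfrac1{100d}&&(d\text{ even}),\\ &\zeta+4\beta^3<\rho_+<1,&&2(\zeta+\beta)<\rho_-<\tfrac52&&(d\text{ odd}).\end{aligned} \tag{5.4}$$
For odd $d$, this uses $\beta\le0.1$ and $\bar\rho-\zeta\ge0.7\beta$.

A *count sequence* is a non-decreasing integer sequence $N=(N_j)_{j\ge0}$ with $0\le N_j\le j$. For such a sequence define
$$F(N)=\sum_{j\ge0}\kappa_j\,g_0^{N_j-j}g_1^{-N_j}.$$
By (5.3), the $j$th term is bounded in modulus by $C\lambda^j$. At real points, each term with $j\ge1$ is strictly decreasing in $N_j$. Indeed, $\kappa_j>0$ and $g_1>g_0$ for even $d$, while $\kappa_j<0$ and $g_1<g_0$ for odd $d$.

Let $a=(a_i)_{i\ge1}$ be an integer sequence with $a_1\ge2h-1$ and $a_{i+1}-a_i\ge h$. It defines the count sequence
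$$N_j(a)=\#\{(i,b):\ i\ge1,\ 0\le b<h,\ a_i-h+1-b\le j\}.$$
For rational $\ell>3h$, define the "early" and "late" sequences
$$a_i^E=\lceil i\ell\rceil-1,\qquad a_i^L=\lfloor i\ell\rfloor,$$
and consider the condition
$$g_0^{\ell-h}g_1^h=1,\qquad\text{that is,}\qquad\rho_-=\rho_+^{-(\ell+h)/(\ell-h)}. \tag{5.5}$$

**Lemma 3.** *There is an $\ell_0\ge3h$ with the following properties. For each rational $\ell>\ell_0$, there are real points $\theta^E(\ell)$ and $\theta^L(\ell)$ in the above neighbourhood which satisfy (5.5), and at which $F(N(a^E))=0$ and $F(N(a^L))=0$ respectively. Furthermore:*

*(i) $\theta^E(\ell')\to\theta^L(\ell)$ as $\ell'\downarrow\ell$, and $\theta^L(\ell')\to\theta^E(\ell)$ as $\ell'\uparrow\ell$.*

*(ii) At each of these points there are $\delta>0$ and $M_1$ such that, for every count sequence $N$:*

- *if $N_h\ge1$, then $F(N)\le-\delta$;*
- *if $N_{M_1}=0$, then $F(N)\ge\delta$;*
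- *if $F(N)>-\delta/2$, then $F(N')>\delta/2$, where $N'=(0,N_0,N_1,\dots)$.*

*Proof.* Define $\rho_-$ by (5.5), and let $\rho_+$ range over a small closed complex disc centred at $\bar\rho$. Let $a$ be $a^E$ or $a^L$. For large $\ell$, the function $F(N(a))$ is holomorphic in $\rho_+$.

As $\ell\to\infty$, $g_0\to1$ uniformly on the disc, and $N_j(a)=0$ for $j<\ell-2h$. Hence $F(N(a))\to\sum_j\kappa_j$ uniformly. By Rouché's theorem, for large $\ell$ there is exactly one zero in the disc. It is real, because non-real zeros occur in conjugate pairs.

(i) As $\ell'\downarrow\ell$, each $\lceil i\ell'\rceil-1$ eventually equals $\lfloor i\ell\rfloor$. As $\ell'\uparrow\ell$, each $\lfloor i\ell'\rfloor$ eventually equals $\lceil i\ell\rceil-1$. The corresponding functions of $\rho_+$ converge uniformly, so their unique zeros converge.

(ii) Write $\mathbf 0$ for the zero sequence. Since $F(N(a))=0$, monotonicity gives $0<F(\mathbf 0)\le C\lambda^{\ell-2h}$, with $C$ independent of $\ell$. If $N_h\ge1$, then
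$$F(N)\le F(\mathbf 0)-|\kappa_h|\,g_0^{-h}\,|1-g_0/g_1|.$$
The subtracted term is bounded away from zero, so the first claim holds once $\ell_0$ is large. If $N_{M_1}=0$, then $F(N)\ge F(\mathbf 0)-C\lambda^{M_1}$, which gives the second claim.

For the third, note that $N'_j\le N_j$ for all $j$. If $N_{M_1}=0$, apply the second claim to $N'$. Otherwise $N'_j<N_j$ for some $j\le M_1$, and so $F(N')\ge F(N)+\delta$ after decreasing $\delta$ if necessary. $\square$

Let $\ell$ range over the rationals above $\ell_0$, and define
$$\begin{aligned}&K_S=\{\theta^L(\ell)\},&&K_N=\{\theta^E(\ell)\}&&(d\text{ even}),\\ &K_S=\{\theta^E(\ell)\},&&K_N=\{\theta^L(\ell)\}&&(d\text{ odd}).\end{aligned} \tag{5.6}$$
By Lemma 3(i), the two sets have the same closure, a compact set $K$. By (5.5), $g_0=\rho_+^{-2h/(\ell-h)}$. Thus $g_0<1$ for even $d$, and $g_0>1$ for odd $d$.

### 5.2. The process at large values

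Fix $\theta\in K_S\cup K_N$, the constants $c_\pm$ and $r$, and an error law satisfying Assumption 2. Constants may depend on all of these. Let $\mathcal C_\epsilon$ be the set of states $Z_0$ such that $w_0\le-\epsilon|Z_0|$ and, when $d$ is even, $X_{-1}>r$.

**Lemma 4.** *There are $\epsilon>0$ and $M_0$ with the following property. If $|Z_0|=R$ is large and $|e_t|\le\sqrt R$ for $t\le M_0$, then for some $t\le M_0$ either $|Z_t|\le R/2$ or $Z_t\in\mathcal C_\epsilon$.*

*Proof.* Over any fixed horizon, $|Z_t|\le C^tR$. By (5.1) and (5.2), we also have
$$|Z_t|\le C\zeta^tR+C3^t(|w_0|+\sqrt R).$$
So there is an $\epsilon_1>0$ such that the norm halves in bounded time when $|w_0|\le\epsilon_1R$.

Otherwise, over any fixed horizon, $w_t$ alternates in sign and $|w_t|\ge3^{-t}\epsilon_1R$. For odd $d$, one of $Z_0,Z_1$ then lies in $\mathcal C_\epsilon$ for small $\epsilon$.

For even $d$, suppose that some $1\le t<M_0$ has $w_t>0$ and $X_t>r$. Then $Z_{t+1}\in\mathcal C_\epsilon$, for $\epsilon$ small in terms of $M_0$. If there is no such $t$, then $X_t\le r$ whenever $w_t>0$, and also $X_{t+1}=\zeta X_t+w_{t+1}\le r$. The lower regime is then used at all times $d+2\le t\le M_0$. Its non-zero characteristic roots, $\zeta$ and $-\rho_-$, have modulus below one. Hence $|Z_{M_0}|\le R/2$ if $M_0$ is large. $\square$

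In Lemmas 5, 6 and 8, we have $Z_0\in\mathcal C_\epsilon$ and $|Z_0|=R$. Given constants $\Lambda\ge\max(4,1/\epsilon)$ and $A>0$, put
$$W_k=|w_{2k}|,\qquad k_R=\lceil A\ln R\rceil,\qquad\sigma=k_R\wedge\min\{k:W_k\notin[R/\Lambda,\Lambda R]\}.$$
Let $\Omega_R$ be the event that $|e_t|\le\sqrt R$ for all $t\le2k_R$.

All statements are for $R$ sufficiently large in terms of $\epsilon$, $\Lambda$ and $A$, and $o(1)$ refers to $R\to\infty$. Constants in $O(\cdot)$ depend on none of these quantities. Constants in $O_\epsilon(\cdot)$ may depend on $\epsilon$, but not on $\Lambda$, $A$ or $R$.

On $\Omega_R$, equation (5.1) gives
$$w_t/w_{t-1}=-\rho_{s_t}\big(1+O(\Lambda R^{-1/2})\big),\qquad1\le t\le2\sigma. \tag{5.7}$$
Thus $w_t$ is positive at odd times and negative at even times. The product of the error factors in (5.7) over any stretch of time is $1+o(1)$.

**Lemma 5.** *There is a $k_1\ge d$, depending on $\epsilon$ but not on $\Lambda$, $A$ or $R$, such that on $\Omega_R$ we have $X_t>r$ for all odd $t\in[2k_1-d,2\sigma]$.*

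*Proof.* Let $\gamma_t=\zeta|w_{t-1}/w_t|$.

*Even $d$.* Put $\eta=1/(100d)$. By (5.4), $\gamma_t\in[1/5,1/3]$ if $s_t=+$, and $|\gamma_t-1|\le\eta$ otherwise. For odd $t\ge1$,
$$X_t=\zeta^2X_{t-2}+(1-\gamma_t)w_t,$$
and $\zeta^2w_t=\gamma_{t+1}\gamma_{t+2}w_{t+2}$.

Suppose that $t$ is odd, $t-d\ge-1$ and $X_{t-d}>r$, so that $s_t=+$. Iterating the last display $h$ times gives
$$X_t\ge-|r|+\big(\tfrac23-h\eta(1+\eta)^d\big)w_t\ge\tfrac12w_t>r.$$
One further iteration gives $X_{t+2}\ge(1/50-\eta)w_{t+2}>r$.

So an exceedance of $r$ at an odd time forces exceedances $2h$ and $2h+2$ periods later. We have $X_{-1}>r$, and every integer at least $h^2$ is a non-negative integer combination of $h$ and $h+1$. The claim follows.

*Odd $d$.* Now $\gamma_t\in[1/5,1]$. The variable $v_t=X_t-\zeta X_{t-1}$ satisfies $v_t=w_t+\beta v_{t-1}$. Since $|w_{t-1}|\le2|w_t|$ and $|v_0|\le2|w_0|/\epsilon$,
$$|v_t-w_t|\le\big(4\beta+2(2\beta)^t/\epsilon\big)|w_t|\le5\beta|w_t|$$
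for $t$ large in terms of $\epsilon$. Let $t$ be odd and large in this sense.

If $s_t=+$, write $X_t=\zeta^dX_{t-d}+\sum_{j<d}\zeta^jv_{t-j}$. The terms $\zeta^jw_{t-j}$ alternate in sign and do not increase in modulus. The last of them is at least $5^{1-d}w_t$. Hence
$$X_t\ge-|r|+(5^{1-d}-5\beta d)w_t=-|r|+\tfrac12\,5^{1-d}w_t>r.$$

If $s_t=-$, group the terms of (5.2) in pairs with indices $(2j,2j+1)$. By (5.4), the first pair is at least $w_t/2$. The other pairs are non-negative, because $\chi_{2j+1}/\chi_{2j}<\min(\rho_+,\rho_-)$ for $j\ge1$. The unpaired last term is positive, and the remainder is $O_\epsilon((\zeta/\rho_+)^t)w_t$. Hence $X_t\ge w_t/4>r$. $\square$

For $k_1\le k<\sigma$, one of the two steps $t\in\{2k+1,2k+2\}$ has $t-d$ odd, and by Lemma 5 it uses the upper regime. For every $k\ge k_1$, let $I_k=1$ if the step with $t-d$ even uses the upper regime, and $I_k=0$ otherwise. Then
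$$I_{k+h-1}=\mathbf 1(X_{2k}>r),\qquad k\ge k_1. \tag{5.8}$$
Set $I_k=0$ for all integers $k<k_1$, and define
$$N^{(k)}_j=I_{k-1}+\dots+I_{k-j},\qquad U_t=\sum_{j=0}^{t-1}\zeta^j(1+|e_{t-j}|).$$

**Lemma 6.** *On $\Omega_R$, for $k_1<k\le\sigma$,*
$$X_{2k}-r=e_{2k}+\big(F(N^{(k)})+O_\epsilon(\lambda^k)\big)(W_k+e_{2k})+O(U_{2k-1}). \tag{5.9}$$
*Moreover $|Z_{2k}|\le(C_*+O_\epsilon(\lambda^k))W_k$, where $C_*\ge1$ does not depend on $\epsilon$, $\Lambda$, $A$ or $R$.*

*Proof.* Put $\xi_l=1+|e_{2l+1}|+|e_{2l+2}|$ and $g=\min(g_0,g_1)$. For $k_1\le l<k$, equation (5.1) gives $W_{l+1}=g_{I_l}W_l+O(\xi_l)$, and
$$w_{2l+1}=\rho_+W_l+O(\xi_l)\quad(d\text{ even}),\qquad w_{2l+1}=W_{l+1}/\rho_++O(\xi_l)\quad(d\text{ odd}).$$
By (5.3) and (5.7), $\zeta^{2j}W_{k-j}\le2\lambda^jW_k$ for $j\le k-k_1$. Also $|Z_{2k_1}|=O_\epsilon(W_{k_1})$.

Apply (5.2) starting from time $2k_1$. Its remainder is $O_\epsilon(\lambda^k)W_k$. Taking absolute values gives the bound on $|Z_{2k}|$. Substituting the expressions for $w_{2l+1}$ gives
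$$X_{2k}=\sum_{j=0}^{k-k_1}\kappa_jW_{k-j}+O_\epsilon(\lambda^k)W_k+O(U_{2k}).$$
Solving the recursion for $W_l$ backwards, and writing $N=N^{(k)}$, we obtain
$$W_{k-j}=g_0^{N_j-j}g_1^{-N_j}W_k+O\Big(\sum_{l=1}^jg^{l-j}\xi_{k-l}\Big).$$
Multiply by $\kappa_j=O(\zeta^{2j})$ and sum over $j$. By (5.3), the errors add up to $O(\sum_l\zeta^{2l}\xi_{k-l})=O(U_{2k})$. The terms of $F$ with $j>k-k_1$ total $O_\epsilon(\lambda^k)$. Therefore
$$X_{2k}=\big(F(N^{(k)})+O_\epsilon(\lambda^k)\big)W_k+O(U_{2k}).$$

Now apply this identity to the path in which $e_{2k}$ is replaced by zero. That path also lies in $\Omega_R$, has $\sigma\ge k$, and has the same $N^{(k)}$. Its values of $X_{2k}$, $W_k$ and $U_{2k}$ are $X_{2k}-e_{2k}$, $W_k+e_{2k}$ and $1+\zeta U_{2k-1}$. Since $U_{2k-1}\ge1$, we obtain (5.9). $\square$

Let $B$ be one plus the constant in the last term of (5.9). Call a time $t\ge2$ an *upward kick* if $e_t>BU_{t-1}$, and a *downward kick* if $e_t<-BU_{t-1}$.

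**Lemma 7.** *For each integer $D\ge1$ there are $C$ and $\vartheta<1$ such that, for all $t\ge2$ and $L\ge1$, the probability that none of $t,t+D,\dots,t+(L-1)D$ is an upward kick is at most $C\vartheta^L$. The same holds for downward kicks.*

*Proof.* Put $C_0=E(1+|e_1|)^\nu/(1-\zeta^\nu)$, so that $\sup_tEU_t^\nu\le C_0$. Let $u=U_{t-1}^\nu$ and $u'=U_{t+D-1}^\nu$, and condition on the past at time $t-1$. Then $Eu'\le\zeta^\nu u+C_0$.

Let $u_0=2C_0/(1-\zeta^\nu)$. When $u\le u_0$, the probability of a kick of the given sign at time $t$ is at least some $\pi_0>0$. With $J=2C_0/\pi_0$,
$$E\big[(J+u')\mathbf 1(\text{no such kick at }t)\big]\le\begin{cases}J-C_0+\zeta^\nu u,&u\le u_0,\\ J+\frac12(1+\zeta^\nu)u,&u>u_0.\end{cases}$$
Both bounds are at most $\vartheta(J+u)$ for some $\vartheta<1$. Iterating $L$ times proves the lemma. $\square$

The next lemma is the central step.

**Lemma 8.** *Fix $\epsilon>0$. For every sufficiently large $\Lambda$, there are $A,c>0$ such that the following holds with probability at least $1-R^{-c}$, for all large $R$ and all $Z_0\in\mathcal C_\epsilon$ with $|Z_0|=R$.*

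*(i) $W_\sigma<R/\Lambda$ if $\theta\in K_S$, and $W_\sigma>\Lambda R$ if $\theta\in K_N$.*

*(ii) $Z_{2\sigma}\in\mathcal C_{\epsilon_*}$, where $\epsilon_*=1/(2C_*)$.*

*(iii) For $t\le2\sigma$, the ratio $|Z_t|/R$ lies between two positive constants that depend only on $\Lambda$.*

*Proof.* Let $\ell$ be the rational number attached to $\theta$, and $Q$ its denominator in lowest terms. Let $a^*$ be the corresponding sequence $a^E$ or $a^L$. Put $L=\lceil2\ln R/\ln(1/\lambda)\rceil$.

We work on the event that $\Omega_R$ holds and that every arithmetic progression of $L$ times in $[2,2k_R]$, with step $2Q\ell$, contains kicks of both signs. By Markov's inequality and Lemma 7, this event has probability at least $1-R^{-c}$ for some $c>0$. The rest of the argument is deterministic.

We have $W_0\in[\epsilon R,2R]$, and $W_k$ changes by a bounded factor at each step. So, by taking $\Lambda$ large, we can make $\sigma$ exceed any constant that depends only on $\epsilon$. Part (ii) then follows from Lemmas 5 and 6. Part (iii) follows from (5.2), (5.7) and $|w_t|\le2|Z_t|$. It remains to prove (i).

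Take $\delta$ and $M_1$ from Lemma 3. Let $3\delta_1>0$ be the smallest change in the $j$th term of $F$ caused by changing $N_j$, over $1\le j\le a_Q^*$. By (5.9), there is a $k_0>k_1$, depending only on $\epsilon$, such that
$$\Big|\frac{X_{2k}-r}{W_k}-F(N^{(k)})\Big|<\min(\delta/2,\delta_1),\qquad k_0\le k\le\sigma. \tag{5.10}$$

*Step 1: the ones in $(I_k)$ come in blocks of length $h$.* By (5.8), (5.10) and Lemma 3(ii), three rules hold in the range of (5.10).

- (R1) If one of $I_{k-h},\dots,I_{k-1}$ equals one, then $I_{k+h-1}=0$.
- (R2) If $I_{k-M_1},\dots,I_{k-1}$ all vanish, then $I_{k+h-1}=1$.
- (R3) If $k<\sigma$, $I_{k+h-1}=1$ and $I_k=0$, then $I_{k+h}=1$.

Call $\tau$ a *start* if $I_\tau=1$ and the preceding $h-1$ entries vanish. By (R2), $I_u=1$ for some $u\in[k_0+2h,k_0+3h+M_1]$. By (R1), $I_{u-2h+1},\dots,I_{u-h}$ vanish. So the first one in $[u-h+1,u]$ is a start, which we call $\tau_1$.

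At any start $\tau\ge\tau_1$, rule (R3) gives $I_\tau=\dots=I_{\tau+h-1}=1$, and (R1) then makes the next $2h-1$ entries vanish. The next one is again a start, and by (R2) it occurs no later than $\tau+2h+M_1$.

From $\tau_1$ to $\sigma$, the sequence therefore consists of blocks of exactly $h$ ones, beginning at $\tau_1<\tau_2<\cdots$, with
$$3h-1\le\tau_{n+1}-\tau_n\le2h+M_1.$$
Below we consider only those $n$ for which $\tau_n\le\sigma$. Define the phase $y_n=\tau_n-n\ell\in Q^{-1}\mathbb Z$. By (5.5) and (5.7),
$$W_{\tau_n}=(1+o(1))\,g_0^{\,y_n-y_1}\,W_{\tau_1}. \tag{5.11}$$

*Step 2: comparison with $a^*$.* Let $\tau_{n-1}+2h-1\le u\le\tau_n$. Put $k=u-h+1$, and $a_i=u-\tau_{n-i}$ for $1\le i<n$. By (5.8), $X_{2k}>r$ if and only if $u=\tau_n$. We claim that there is a constant $C_1$ such that, for $Q\le M<n$,
$$\begin{aligned}a_i\ge a_i^*\text{ for all }i\le M\ &\Longrightarrow\ F(N^{(k)})\ge3\delta_1\mathbf 1(a_Q>a_Q^*)-C_1\lambda^M,\\ a_i\le a_i^*\text{ for all }i\le M\ &\Longrightarrow\ F(N^{(k)})\le-3\delta_1\mathbf 1(a_Q<a_Q^*)+C_1\lambda^M.\end{aligned} \tag{5.12}$$

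To see this, note that the ones in the block starting at $\tau_{n-i}$ lie at lags $a_i-h+1-b$ from $k$, where $0\le b<h$.

In the first case, $N_j^{(k)}\le N_j(a^*)$ for all $j\le a_M-h+1$. If $a_Q>a_Q^*$, the inequality is strict at $j=a_Q^*-h+1$.

In the second case, $N_j^{(k)}\ge N_j(a^*)$ for all $j\le a_M^*-h+1$. If $a_Q<a_Q^*$, the inequality is strict at $j=a_Q^*-h$.

Both ranges include every $j\le M$. Since $F(N(a^*))=0$, termwise monotonicity gives (5.12).

Fix $M\ge Q$ with $C_1\lambda^M<\delta_1$. By (5.10), the first hypothesis in (5.12), together with $a_Q>a_Q^*$, forces $X_{2k}>r$. The second, together with $a_Q<a_Q^*$, forces $X_{2k}<r$.

*Step 3: at $\theta^E(\ell)$ the phase moves down.* Let $\Gamma\in Q^{-1}\mathbb Z$ and $n>M$, and suppose that $y_{n-i}\le\Gamma$ for $1\le i\le M$. We show three things.

(a) *We have $y_n\le\Gamma$.* Otherwise $u=\lfloor n\ell+\Gamma\rfloor<\tau_n$. For this $u$ and $i\le M$, we have $a_i>i\ell-1$. So $a_i\ge\lfloor i\ell\rfloor\ge a_i^E$, and the last inequality is strict at $i=Q$. Step 2 gives $u=\tau_n$, a contradiction.

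(b) *If $y_{n-Q}<\Gamma$, then $y_n<\Gamma$.* Otherwise $y_n=\Gamma$. Take $u=\tau_n-1$. Then
$$a_i=i\ell-1+\Gamma-y_{n-i}\ge i\ell-1.$$
So $a_i\ge a_i^E$ for $i\le M$, with strict inequality at $i=Q$. Again Step 2 gives a contradiction.

(c) *If $n>L$, $y_{n-i}\le\Gamma$ for $1\le i\le L$, and $y_n=\Gamma$, then $2(\tau_n-h)$ is not an upward kick.* Take $u=\tau_n-1$, so that $k=\tau_n-h\ge L$. Apply (5.12) with $L$ in place of $M$. Since $\lambda^L\le R^{-2}$ and $0<W_k+e_{2k}\le C\Lambda R$, the middle term of (5.9) is at least $-1$. Hence
$$0\ge X_{2k}-r\ge e_{2k}-BU_{2k-1},$$
as claimed.

Let $\Gamma_0=\max_{n\le M}y_n$. By (a), $y_n\le\Gamma_0$ for all $n$.

Now suppose that $y_n\le\Gamma$ for all $n\ge n_0$. Equality requires $n\ell+\Gamma\in\mathbb Z$, which singles out one residue class of $n$ modulo $Q$. Consider the first $L$ members of this class with $n\ge n_0+L$. If equality held at all of them, the times $2(\tau_n-h)$ would form an arithmetic progression with step $2Q\ell$. By (c) it would contain no upward kick, which we have excluded.

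So equality fails at one of them and, by (b), at all later members of the class. Hence $y_n\le\Gamma-1/Q$ for all $n\ge n_0+(Q+1)L$. By induction,
$$y_n\le\Gamma_0-\frac1Q\Big\lfloor\frac{n-1}{(Q+1)L}\Big\rfloor. \tag{5.13}$$

*Step 4: at $\theta^L(\ell)$ the phase moves up.* Suppose that $y_{n-i}\ge\Gamma$ for $1\le i\le M$. Take $u=\tau_n$, so that $X_{2k}>r$ and $a_i=i\ell+y_n-y_{n-i}$.

If $y_n<\Gamma$, or if $y_n=\Gamma<y_{n-Q}$, then $a_i\le a_i^L$ for $i\le M$, with strict inequality at $i=Q$. Step 2 excludes both cases.

If $y_n=\Gamma$ and $y_{n-i}\ge\Gamma$ for all $i\le L$, then (5.9) and (5.12) give
$$0<X_{2k}-r\le e_{2k}+BU_{2k-1}.$$
So $2(\tau_n-h+1)$ is not a downward kick.

These are the counterparts of (a)–(c). With $\Gamma_0=\min_{n\le M}y_n$, the same induction yields
$$y_n\ge\Gamma_0+\frac1Q\Big\lfloor\frac{n-1}{(Q+1)L}\Big\rfloor. \tag{5.14}$$

*Step 5: conclusion.* The quantities $\tau_1$, $|\ln(W_{\tau_1}/R)|$ and $|\Gamma_0-y_1|$ are $O_\epsilon(1)$, and the gaps between starts are bounded. Recall that $g_0<1$ for even $d$ and $g_0>1$ for odd $d$. Combining (5.6), (5.11), (5.13) and (5.14), we obtain, for all $k\le\sigma$,
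$$\ln\frac{W_k}R\le C_\epsilon-\frac{c_1k}L\quad(\theta\in K_S),\qquad\quad\ln\frac{W_k}R\ge-C_\epsilon+\frac{c_1k}L\quad(\theta\in K_N).$$
Here $C_\epsilon$ and $c_1>0$ do not depend on $\Lambda$, $A$ or $R$.

If $\ln\Lambda>C_\epsilon$, then $W_k$ can leave $[R/\Lambda,\Lambda R]$ only at the end stated in (i). If $A$ is so large that $c_1k_R/L>C_\epsilon+\ln\Lambda$, it must leave by time $k_R$. $\square$

## 6. Proofs

*Proof of Theorem 1.*

(a) ⇒ (b). By (2.1),
$$\mathcal N=\bigcup_n\bigcap_{T\ge n}\{\theta:E_\theta\Phi_T\ge(\alpha+\alpha')/2\}.$$
The sets in braces are closed by Lemma 1.

(b) ⇒ (c). For $\theta\in\mathcal S$, Lemma 2(ii) shows that $D_T$ has a positive limit, so any $\psi(T)\to\infty$ will do.

Write $\mathcal N$ as an increasing union of compact sets $\mathcal N_j$. By Lemma 2, the continuous functions $2^{-k}G_{2^k,j}$ decrease to zero on $\mathcal N_j$ as $k\to\infty$. By Dini's theorem, there is an integer $L_j$ such that $G_{L_j,j}\le L_j/j^2$ on $\mathcal N_j$. Let $\psi(T)$ be the largest $j$ with $j^4L_j\le\sqrt T$, or one if there is none. Then $\psi(T)\to\infty$.

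Fix $\theta\in\mathcal N$. Take $T$ large, so that $\theta\in\mathcal N_j$ for $j=\psi(T)$. Cover $\{1,\dots,T\}$ with $n=\lceil T/L_j\rceil$ consecutive blocks of length $L_j$. The fraction of a block spent in $\{|z|\le j\}$ lies in $[0,1]$, and its conditional mean given the earlier blocks is at most $j^{-2}$. By the Azuma–Hoeffding inequality, the average of these fractions exceeds $2j^{-2}$ with probability at most
$$\exp(-nj^{-4}/2)\le\exp(-\sqrt T/2).$$
These probabilities are summable in $T$, and $nL_j\le2T$. So, almost surely, $D_T\le j^{-2}+4j^{-2}$ for all large $T$. Hence $\psi(T)D_T\to0$.

(c) ⇒ (a). Take $\Phi_T=\mathbf 1(\psi(T)D_T\le1)$.

(b) ⇒ (d). By Lemma 2(iii), $\mathcal S$ is also $F_\sigma$. By Baire's theorem, one of $\mathcal S\cap K$ and $\mathcal N\cap K$ has non-empty interior in $K$. The other is then not dense.

(d) ⇒ (b). This is Hausdorff's classical argument. It suffices to treat compact $\Theta$. Let $\mathcal O$ be the union of all open sets whose intersection with $\mathcal N$ is $F_\sigma$. Countably many of them cover $\mathcal O$, so $\mathcal O\cap\mathcal N$ is $F_\sigma$.

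Suppose that $K=\Theta\setminus\mathcal O$ is non-empty. By (d), there is an open set $\mathcal U$ which meets $K$, and for which $\mathcal U\cap K$ lies inside $\mathcal S$ or inside $\mathcal N$. Then $\mathcal U\cap\mathcal N$ is either $\mathcal U\cap\mathcal O\cap\mathcal N$ or the union of this set with $\mathcal U\cap K$. In both cases it is $F_\sigma$, so $\mathcal U\subset\mathcal O$, a contradiction. $\square$

*Proof of Theorem 2.* The sets are those of (5.6). Both are dense in $K$ by Lemma 3(i).

(i) Let $\theta\in K_S$, and let $|z|=R$ be large. By Lemma 4, except with probability $O(R^{-\nu/2})$, within $M_0$ steps either the norm halves or the chain enters $\mathcal C_\epsilon$ with a norm $R'\in(R/2,C^{M_0}R]$.

In the second case, apply Lemma 8 from the entrance time. Choose $\Lambda$ so large that the resulting norm, which is at most $2C_*R'/\Lambda$, is below $R/2$. We obtain constants $A,C_2,c$ such that
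$$P_z\Big(\text{for some }t\le A\ln R:\ |Z_t|\le R/2\text{ and }\max_{s\le t}|Z_s|\le C_2R\Big)\ge1-R^{-c}. \tag{6.1}$$

We now use a drift argument over a state-dependent number of steps, in the manner of Meyn and Tweedie (1994). Let $\tau$ be the first $t\ge1$ at which $|Z_t|\le R/2$, or $|Z_t|>C_2R$, or $t\ge A\ln R$. Let $e^*=\max_{t\le A\ln R+1}|e_t|$. In every case $|Z_\tau|\le C_3R+e^*$. By (6.1), for $R\ge R_0$,
$$E_z\big(|Z_\tau|^\nu+\tau\big)\le(R/2)^\nu+(C_3R)^\nu R^{-c}+(A\ln R+1)(E|e_1|^\nu+1)\le R^\nu .$$
Iterating, the mean hitting time of the ball $\mathcal A=\{|z|\le R_0\}$ is at most $|z|^\nu$. Since $E_z|Z_1|^\nu$ is bounded on $\mathcal A$, Lemma 2(iv) gives $\theta\in\mathcal S$.

Suppose now that the errors are Gaussian. Let $V(z)=\exp\{\eta(\ln^+|z|)^2\}$, with $\eta>0$ to be chosen. For large $R$ there are three cases.

- On the event in (6.1), $V(Z_\tau)\le R^{-\eta}V(z)$, because $2\ln2>1$.
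- Off this event and with $e^*\le R$, $V(Z_\tau)\le R^{C_4\eta}V(z)$, where $C_4=2\ln(C_3+1)+1$.
- The event $e^*>R$ contributes $o(1)$ to $E_zV(Z_\tau)$.

Taking $\eta=c/(C_4+1)$ gives $E_zV(Z_\tau)\le3R^{-\eta}V(z)$. After enlarging $R_0$, it follows that
$$E_z\big[e^{\eta\tau/(2A)}V(Z_\tau)\big]\le V(z),\qquad|z|>R_0.$$
Iterating, the return time to $\mathcal A$ has an exponential moment of a fixed order, finite for every $z$ and bounded on $\mathcal A$.

By Assumption 2, the chain is irreducible and aperiodic, and $\mathcal A$ is a small set. For such a chain, this exponential moment implies geometric ergodicity (Meyn and Tweedie, 2009, Theorem 15.0.1).

(ii) Let $\theta\in K_N$, and apply Lemma 8 with $\epsilon=\epsilon_*$. Start in $\mathcal C_{\epsilon_*}$ with norm $R\ge R_0$. With probability at least $1-R^{-c}$, the chain returns to $\mathcal C_{\epsilon_*}$ with norm at least $\Lambda R/2\ge2R$, and meanwhile stays above a fixed multiple of $R$. By the strong Markov property, the event $\mathcal E=\{|Z_t|\to\infty\}$ has probability at least
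$$\prod_{j\ge0}\big(1-(2^jR_0)^{-c}\big)>0.$$

The set $\mathcal C_{\epsilon_*}\cap\{|z|\ge R_0\}$ has non-empty interior. By Assumption 2, the probability of being in it at time $m$ is bounded below over any ball of initial values. Thus $P_z(\mathcal E)$ is bounded below on every ball.

By Lévy's zero–one law, $P_{Z_t}(\mathcal E)\to0$ almost surely on the complement of $\mathcal E$. But on that complement some ball is visited infinitely often. Hence $P_z(\mathcal E)=1$ for all $z$, and $\theta\in\mathcal N$ by Lemma 2(ii). $\square$

*Proof of Theorem 3.* (i) By Lemma 2(iii), $\mathcal N\cap K$ is a $G_\delta$ set, and it contains $K_N$. By Lemma 1,
$$\Big\{\theta\in K:\liminf_TE_\theta\Phi_T\le\alpha\Big\}=\bigcap_n\bigcup_{T\ge n}\{\theta\in K:E_\theta\Phi_T<\alpha+1/n\}$$
is also a $G_\delta$ set, and it contains $K_S$. Both sets are dense in $K$. By Baire's theorem, so is their intersection.

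(ii) Take $\Phi_T=\mathbf 1(\psi(T)^{1/2}D_T\le1)$. By Lemma 2(ii), part (i) applies with $\alpha=0$. At each point of the resulting set, $E_\theta\Phi_T$ is summable along some subsequence. Along that subsequence, almost surely, $\psi(T)D_T>\psi(T)^{1/2}$ eventually. $\square$

*Proof of Theorem 4.* The process $(X_t-r)/\sigma_e$ follows a model of the same kind with zero threshold and unit variance. This transformation changes $D_T$ by a factor bounded away from zero and infinity. So we take $r=0$ and $\sigma_e=1$, and write $\theta=(c_+,c_-,\phi_+,\phi_-)\in\mathbb R^4$. We show that $\mathcal S$ is semi-algebraic, which gives condition (b) of Theorem 1.

Let $\varsigma\in\{-,+\}^d$ be the pattern of signs of $Z_0$, with zero counted as negative. If $\phi_{\varsigma_d}\ne0$, put
$$\mathcal T\varsigma=(\varsigma_1\operatorname{sign}\phi_{\varsigma_d},\ \varsigma_1,\dots,\varsigma_{d-1}).$$
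Let $x=|X_0|$ be large. As long as $|e_t|\le\sqrt x$, the pattern evolves by $\mathcal T$ for $2^d$ steps, or until a zero slope is used. The event that one of these errors is larger contributes $o(x^{-k})$, for every $k$, to $E(1+|X_t|)$ for $t\le2^d$.

Let $\varsigma$ be periodic under $\mathcal T$, with period $n$. Then, when the errors are at most $\sqrt x$,
$$|X_n|=g_\varsigma x+\mu_\varsigma+\xi,$$
where $\xi$ is a centred, non-degenerate Gaussian variable. Once the signs of $\phi_\pm$ are fixed, $g_\varsigma>0$ and $\mu_\varsigma$ are polynomials in $\theta$. It therefore suffices to prove that $\theta\in\mathcal S$ if and only if, for every periodic $\varsigma$,
$$g_\varsigma<1,\qquad\text{or}\qquad g_\varsigma=1\text{ and }\mu_\varsigma<0. \tag{6.2}$$

*Sufficiency.* Put $V(z)=|X_0|$ if the pattern is periodic, and $V(z)=C_5|X_0|$ otherwise. From a periodic pattern, (6.2) makes $EV$ fall by at least a positive constant over one period, for $x$ large.

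From any other pattern, within $2^d$ steps one of two things happens. Either a zero slope is used, after which $E|X_t|=O(1)$, or a periodic pattern is reached, with $E|X_t|\le C_6x$. Choose $C_5>C_6$.

Then, for $x>x_0$, $EV$ falls by a positive constant in at most $2^d$ steps. So the mean hitting time of $\mathcal A=\{|X_0|\le x_0\}$ is at most $CV(z)$. Uniformly over starting points in $\mathcal A$, $EV(Z_1)$ is bounded and $Z_d$ is tight. Lemma 2(iv) gives $\theta\in\mathcal S$.

*Necessity.* Suppose that (6.2) fails for $\varsigma$. Start in this pattern with $x>x_0$, where $x_0$ is large, and put $Y_k=|X_{kn}|$. Let $\tau$ be the first $k$ such that either $Y_k\le x_0$ or the $k$th period contains an error exceeding $\sqrt{Y_{k-1}}$ in modulus.

If $g_\varsigma>1$, then $Y_k$ grows geometrically before $\tau$, and $P(\tau=\infty)>0$.

If $g_\varsigma=1$ and $\mu_\varsigma\ge0$, let $H_k=Y_k+1/Y_k$, replaced by zero if the $k$th period contains such an error. For $k<\tau$, the conditional mean of $H_{k+1}-H_k$ is
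$$\mu_\varsigma(1-Y_k^{-2})+(\mu_\varsigma^2+\operatorname{Var}\xi)Y_k^{-3}+O(Y_k^{-4})\ge0,$$
and the conditional mean of $|H_{k+1}-H_k|$ is bounded. If $E\tau$ were finite, optional stopping would give $x+1/x\le EH_\tau\le x_0+1/x_0$, which is false.

In both cases $E\tau=\infty$, and the unit ball is not reached before time $n(\tau-1)$. So its mean hitting time is infinite on a non-empty open set of initial values.

However, an irreducible chain with invariant probability $\pi$ reaches any set of positive $\pi$-measure in finite mean time, from $\pi$-almost every point (Meyn and Tweedie, 2009, Theorem 11.1.4). By Lemma 2(ii), it follows that $\theta\in\mathcal N$. $\square$

*Proofs of the corollaries.* Corollary 1 follows from Theorem 4, and from Theorem 3 with $d=2$.

Corollary 2 follows from Theorems 1 and 2, since a finite Boolean combination of open sets is both $F_\sigma$ and $G_\delta$.

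For Corollary 3, replace $\mu$ by an equivalent finite measure. By inner regularity, the Borel set $\mathcal N$ contains an $F_\sigma$ set of the same measure. The proof of (b) ⇒ (c) applies with this set in place of $\mathcal N$. $\square$
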